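\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}_\kappa}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Sharp MMD Approximation Rates for\\ Gaussian Mixture Models in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian mixtures fitted by maximum mean discrepancy (MMD) provide a density-free model for functional data. It is known that $K$ components approximate any law on a separable Hilbert space within $2/\sqrt K$. We determine the optimal rate for Gaussian kernels. Over laws with a given covariance bound and $p\ge2$ bounded moments of the principal scores, the worst-case error has order $K^{-1/2}\theta_K^{p/2}$, where $\theta_K$ is the reverse water-filling level of the spectrum at rate $\log K$. This holds if and only if the eigenvalues satisfy $\sum_{j\ge m}\lambda_j=O(m\lambda_m)$. For $\lambda_j\asymp j^{-\alpha}$ and scores with tails $\exp(-t^\gamma)$, the exponent of the optimal rate jumps from $1/2$ to $\alpha/2$ as $\gamma$ crosses $2/\alpha$. The lower bounds allow arbitrary component means and covariance operators.
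\end{abstract}

\section{Introduction}

Curves, spatial fields and graph signals are commonly treated as random elements of a Hilbert space. Since there is no Lebesgue measure in infinite dimensions, L\'opez-Montero, \'Alvarez-L\'opez and Matabuena \cite{LAM} fit Gaussian mixtures to such data by minimizing MMD. Their approximation theorem \cite[Proposition~3(ii)]{LAM} states that, for a continuous kernel bounded by one, every law is within $2/\sqrt K$ of a mixture with $K$ components.

That estimate uses neither the smoothness of the data nor their tails. Its proof also uses components that are almost point masses, which leaves open how much can be gained from the covariance operators. This paper answers both questions for the Gaussian kernels of \cite{LAM}, over the usual moment and tail classes of functional data analysis.

\paragraph{Model and objective.}
Let $\X\ne\{0\}$ be a separable real Hilbert space, and let $\kappa$ be a continuous positive-definite kernel with $\kappa(x,x)\le1$ and reproducing kernel Hilbert space $\Hk$. Write $\Phi(x)=\kappa(x,\cdot)$, $\mu_P=\int\Phi\diff P$ and $\MMD_\kappa(P,Q)=\|\mu_P-\mu_Q\|$. For a Borel law $P$ and a class of laws $\mathcal C$, we study
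\begin{equation}\label{eq:error}
\Err_K(P)\coloneqq\inf\MMD_\kappa\Big(P,\sum_{k=1}^K\pi_k\,\mathcal N(m_k,\mathcal K_k)\Big),
\qquad
\Err_K(\mathcal C)\coloneqq\sup_{P\in\mathcal C}\Err_K(P).
\end{equation}
The infimum runs over all probability vectors $\pi$, means $m_k$ and trace-class covariance operators $\mathcal K_k$. We allow $\mathcal K_k=0$. Excluding this case, as in \cite{LAM}, gives the same infimum, because $\mathcal N(m,s\mathcal K)\to\delta_m$ in MMD as $s\downarrow0$.

\paragraph{Notation.}
Norms are taken in the space to which their argument belongs. The identity operator is $I$, the order on self-adjoint operators is $\preceq$, and $\det_F$ is the Fredholm determinant. Logarithms are natural and $\log_+=\max\{\log,0\}$. We write $a_K\asymp b_K$ if $a_K/b_K$ stays between two positive constants for large $K$.

\subsection{Contributions and paper organization}

\begin{itemize}[leftmargin=*]
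\item \textbf{A bound adapted to the target.} Under the hypotheses of \cite{LAM}, Proposition~\ref{prop:general} multiplies $2/\sqrt K$ by a factor that is at most one and tends to zero for each $P$.
\item \textbf{The exact order under moment conditions.} Theorem~\ref{thm:moments} gives upper and lower bounds that match up to constants, and characterizes the spectra for which they do. The lower bound holds for every spectrum and every $K$.
\item \textbf{A phase transition under tail conditions.} For polynomially decaying spectra, Theorem~\ref{thm:tails} identifies the tails for which the exponent $1/2$ can be improved, and finds the optimal exponent above that threshold.
\end{itemize}

Table~\ref{tab:rates} lists the main cases. The results are stated in Section~\ref{sec:theory}, applied to fitted mixtures in Section~\ref{sec:fitting}, and proved in the appendices.

\begin{table}[ht]
\centering
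\caption{Optimal worst-case MMD error of $K$-component Gaussian mixtures, with $\alpha>1$ and $b>0$. The bound of \cite{LAM} is $2K^{-1/2}$ in every row.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Spectrum & Scores & Order of the error\\
\midrule
rank $d$ & $p$ moments & $(\lambda_1\cdots\lambda_d)^{p/(2d)}\,K^{-1/2-p/d}$\\
$\lambda_j\asymp e^{-bj}$ & $p$ moments & $K^{-1/2}\exp(-p\sqrt{b\log K})$\\
$\lambda_j\asymp j^{-\alpha}$ & $p$ moments & $K^{-1/2}(\log K)^{-\alpha p/2}$\\
$\lambda_j\asymp j^{-\alpha}$ & tails $e^{-t^\gamma}$, $\gamma\le2/\alpha$ & $K^{-1/2}\exp(-\Theta((\log K)^{\alpha\gamma/2}))$\\
$\lambda_j\asymp j^{-\alpha}$ & tails $e^{-t^\gamma}$, $\gamma>2/\alpha$ & $K^{-\alpha/2+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Related work}

\emph{Sparse convex approximation and kernel quadrature.}
The rate $K^{-1/2}$ comes from Maurey's sampling argument \cite{Pisier}, which Makovoz \cite{Makovoz} refined for compact dictionaries. Faster rates in terms of the eigenvalues of the kernel integral operator are known for signed weights \cite{Bach}, positive weights \cite{HOL,Hayakawa} and thinning \cite{Carrell}. Recent work includes the spectral-tail bound for sparse barycenters in \cite[Theorem~4.3]{Haverbeck} and the positive rules of \cite{NSU}. Proposition~\ref{prop:general} is a variant of this circle of results and serves here as a tool. It takes from \cite{HOL,Hayakawa} the idea of integrating the norm of the residual feature exactly, and its rounding step is in the style of \cite{BF,DT}.

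\emph{Gaussian kernels in infinite dimensions.}
Our upper bounds use the Hermite expansions of Gaussian kernels, whose infinite products are studied in \cite{GHHR}. Gnewuch, Ritter and R\"u{\ss}mann \cite{GRR} obtain the optimal exponent $(\alpha-1)/2$ for integration against one Gaussian measure, in a cost model that charges for active coordinates. A Gaussian target has error zero in \eqref{eq:error}. The targets considered here are non-Gaussian and may have dependent, heavy-tailed scores.

\emph{Quantization and mixture models.}
Reverse water-filling governs the quadratic quantization of Gaussian processes \cite{LP}, and the formula for $\theta_K$ appears in the entropy numbers of diagonal operators \cite{GKS}. Lei \cite{Lei} uses moment conditions on scores to study empirical measures in Wasserstein distance. Sharp MMD quantization rates for power kernels on $\R^d$ are given in \cite{CFFM}. Ma, Wu and Yang \cite{MWY} find the number of components needed to approximate univariate Gaussian location mixtures in $f$-divergences. We know of no earlier matching bounds for \eqref{eq:error} on our classes. One of our lower bounds rests on log-concavity of Gaussian mean embeddings. The other adapts the sign-counting method of Warren \cite{Warren}, as used for ridge functions by Maiorov \cite{Maiorov}.

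\section{Approximation theory}\label{sec:theory}

\subsection{General kernels}

For $r\ge0$, define the mean distance of the features to the best linear subspace of dimension at most $r$:
\[
\Delta_r(P)\coloneqq\inf_{V\subset\Hk,\ \dim V\le r}\ \E_{X\sim P}\dist(\Phi(X),V)\in[0,1].
\]

\begin{prop}[Target-dependent bound]\label{prop:general}
For every Borel law $P$ and every $K\ge12$,
\[
\Err_K(P)\le\frac{2}{\sqrt K}\,\Delta_{K/8}(P).
\]
In particular, $\Err_K(P)=o(K^{-1/2})$.
\end{prop}

The proof, in Appendix~\ref{pf:general}, uses only point masses as components.

\subsection{Finite moments}

From now on the kernel is
\[
\kappa_A(x,y)=\exp\big(-\tfrac12\langle x-y,A(x-y)\rangle\big),
\]
where $A$ is bounded, self-adjoint and positive semidefinite. Fix a trace-class covariance operator $\Sigma$ with $A^{1/2}\Sigma A^{1/2}\ne0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $A^{1/2}\Sigma A^{1/2}$, with orthonormal eigenvectors $e_j$. If the rank is finite, pad the sequence with zeros. The \emph{scores} of a square-integrable $X\sim P$ are
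\[
\xi_j\coloneqq\lambda_j^{-1/2}\langle A^{1/2}(X-\E X),e_j\rangle\qquad(\lambda_j>0).
\]
For $p\ge2$, let
\[
\mathcal M_p(\Sigma)\coloneqq\{P:\ \Cov(P)\preceq\Sigma,\ \E|\xi_j|^p\le1\text{ for all }j\}.
\]
The class $\mathcal M_2(\Sigma)$ consists of all laws with covariance at most $\Sigma$. Any other uniform bound on the $p$-th moments is covered by rescaling $\Sigma$. Set
\begin{equation}\label{eq:theta}
\theta_K\coloneqq\max_{d\ge1}\Big(\frac{\lambda_1\cdots\lambda_d}{K^2}\Big)^{1/d}.
\end{equation}
This is the reverse water-filling level: it solves $\frac12\sum_j\log_+(\lambda_j/\theta_K)=\log K$.

\begin{thm}[Exact order]\label{thm:moments}
Let $p\ge2$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There is $c_p>0$, depending only on $p$, such that for all $A$, $\Sigma$ and $K\ge1$,
\[
\Err_K(\mathcal M_p(\Sigma))\ge c_p\,\frac{\min\{1,\theta_K\}^{p/2}}{\sqrt K}.
\]
\item Suppose that
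\begin{equation}\label{eq:regular}
\sum_{j\ge m}\lambda_j\le B\,m\lambda_m\qquad\text{for all }m\ge1.
\end{equation}
Then, for all $K$ above a threshold depending on $p$, $B$ and $(\lambda_j)$,
\[
\Err_K(\mathcal M_p(\Sigma))\le C\,\frac{\theta_K^{p/2}}{\sqrt K}.
\]
The constant $C$ depends only on $p$ and $B$, and only on $p$ when the rank is finite.
\item Conversely, if $\Err_K(\mathcal M_p(\Sigma))=O(\theta_K^{p/2}/\sqrt K)$, then \eqref{eq:regular} holds for some $B$.
\end{enumerate}
\end{thm}

Condition \eqref{eq:regular} holds for the three spectra in Table~\ref{tab:rates}. For large $K$, formula \eqref{eq:theta} gives respectively
\[
\theta_K=(\lambda_1\cdots\lambda_d)^{1/d}K^{-2/d},\qquad
\theta_K\asymp e^{-2\sqrt{b\log K}},\qquad
\theta_K\asymp(\log K)^{-\alpha}.
\]
This yields the first three rows, and in the first row the constants do not depend on $d$. Scaling $\Sigma$ up in part~(i) also shows that the order $K^{-1/2}$ cannot be improved uniformly over all laws, even on the real line.

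The use of a first moment in $\Delta_r$ is essential. By Cauchy--Schwarz, $\Delta_r(P)\le(\sum_{j>r}\sigma_j)^{1/2}$, where $\sigma_j$ are the eigenvalues of $\E[\Phi(X)\otimes\Phi(X)]$. The laws that prove part~(i) spread a mass of order $\theta_K^{p/2}$ over $4K$ almost orthonormal features. Passing to the spectral tail would therefore give at best $\theta_K^{p/4}/\sqrt K$. Theorem~\ref{thm:moments} is proved in Appendix~\ref{pf:moments}.

\subsection{Light tails}

For polynomial spectra, no finite number of moments changes the exponent $1/2$. We therefore consider, for $\gamma>0$,
\[
\mathcal T_\gamma(\Sigma)\coloneqq\{P:\ \Cov(P)\preceq\Sigma,\ \E\exp(|\xi_j|^\gamma)\le e\text{ for all }j\}.
\]

\begin{thm}[Phase transition]\label{thm:tails}
Let $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\gamma\le2/\alpha$, there are $c,C>0$ such that for all large $K$,
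\[
\exp\big(-C(\log K)^{\alpha\gamma/2}\big)\le\sqrt K\,\Err_K(\mathcal T_\gamma(\Sigma))\le\exp\big(-c(\log K)^{\alpha\gamma/2}\big).
\]
\item If $\gamma>2/\alpha$, then
\[
\Err_K(\mathcal T_\gamma(\Sigma))=K^{-\alpha/2+o(1)}.
\]
The lower bound already holds for laws with $|\xi_j|\le1$, and even if the mixture weights may be arbitrary real numbers.
\end{enumerate}
\end{thm}

Thus a polynomial improvement over $K^{-1/2}$ is possible exactly when $\gamma\ge2/\alpha$. Sub-Gaussian scores fall under part~(ii) for every $\alpha>1$. As an example, take $A=I$ and the covariance of Brownian motion in $L^2(0,1)$, for which $\alpha=2$. The optimal error has order $K^{-1/2}(\log K)^{-2}$ under the covariance bound alone, and is $K^{-1+o(1)}$ for sub-Gaussian scores. Appendix~\ref{pf:tails} contains the proof.

\section{MMD fitting}\label{sec:fitting}

Let $P_n$ be the empirical law of $n$ independent samples from $P$. Let $\widehat Q$ be a measurably chosen $K$-component mixture that minimizes $\MMD_\kappa(P_n,\cdot)$ up to $n^{-1/2}$. The usual argument for minimum-MMD estimators \cite{CA} combines the triangle inequality with $\E\MMD_\kappa(P_n,P)\le n^{-1/2}$, and gives
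\[
\Err_K(P)\le\E\MMD_\kappa(P,\widehat Q)\le\Err_K(P)+3n^{-1/2}.
\]
Our theorems therefore determine how many components are necessary and sufficient for a worst-case error $O(n^{-1/2})$. With $p$ moments, this number has order $n^{d/(d+2p)}$ in rank $d$, and order $n/(\log n)^{\alpha p}$ when $\lambda_j\asymp j^{-\alpha}$. For the latter spectrum and sub-Gaussian scores, it is $n^{1/\alpha+o(1)}$. The bound $2/\sqrt K$ would call for $K$ of order $n$ in each case.

\section{Final remarks}

All our upper bounds are attained with point masses, while the lower bounds allow every Gaussian component. Over these classes, free covariance operators thus leave the worst-case rates unchanged, although they can help greatly for particular targets.

Some questions remain open. When \eqref{eq:regular} fails, we show that the water-filling formula is too small along a subsequence, but we do not find the exact order. At $\gamma=2/\alpha$ the improvement is polynomial with an undetermined exponent. Our results concern best approximation in MMD; they give neither Wasserstein rates nor convergence of a fitting algorithm.

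\appendix

\paragraph{Appendix organization.}
Appendix~\ref{app:background} reduces the problem to $A=I$ and records the known facts that we use. Appendix~\ref{app:aux} states three lemmas. The proofs of the main results, followed by those of the lemmas, make up Appendix~\ref{app:proofs}.

\section{Background}\label{app:background}

\subsection{Reduction to the isotropic kernel}

Let $\Sigma'=A^{1/2}\Sigma A^{1/2}$, and let $P'$ be the image of $P$ under $A^{1/2}$. This map preserves Gaussian mixtures and scores, and sends the classes for $(A,\Sigma)$ into those for $(I,\Sigma')$. The assignment $\kappa_A(x,\cdot)\mapsto\kappa_I(A^{1/2}x,\cdot)$ extends to a linear isometry. Hence
\[
\MMD_{\kappa_A}(P,Q)=\MMD_{\kappa_I}(P',Q'),\qquad \Delta_r(P)\le\Delta_r(P'),
\]
where the inequality follows by applying the adjoint of the isometry to a subspace. Our upper bounds are estimates of $\Delta_r$, so they transfer from $(I,\Sigma')$ to $(A,\Sigma)$.

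Our lower bounds use random elements $X'$ with covariance at most $\Sigma'$ and values in the span of finitely many $e_j$. On this span define a linear map by $Se_j=\lambda_j^{-1/2}\Sigma^{1/2}v_j$, where the vectors $v_j=\lambda_j^{-1/2}\Sigma^{1/2}A^{1/2}e_j$ are orthonormal. Then $A^{1/2}SX'=X'$ and, for $h\in\X$,
\[
\Var\langle SX',h\rangle\le\sum_j\lambda_j\langle Se_j,h\rangle^2=\sum_j\langle v_j,\Sigma^{1/2}h\rangle^2\le\langle h,\Sigma h\rangle .
\]
So the lower bounds transfer too. Except in the proof of Proposition~\ref{prop:general}, we assume from now on that $A=I$.

\subsection{The Gaussian kernel}

Complete $(e_j)$ to an orthonormal basis of $\X$, and write $y_j$ for the coordinates of $y$. For finitely supported multi-indices $\mathbf k$, the functions
\begin{equation}\label{eq:onb}
y\mapsto e^{-\|y\|^2/2}\prod_j\frac{y_j^{k_j}}{\sqrt{k_j!}}
\end{equation}
form an orthonormal basis of $\Hk$; see \cite{SHS} for $\R^d$. Indeed, their products at $x$ and $y$ sum to $\kappa(x,y)$, and they are $\ell^2$-linearly independent by uniqueness of power series on finite-dimensional coordinate subspaces.

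For $\nu=\mathcal N(m,\mathcal K)$, \cite[Proposition~4]{LAM} gives
\begin{equation}\label{eq:embedding}
\mu_\nu(x)=\det\nolimits_F(I+\mathcal K)^{-1/2}\exp\big(-\tfrac12\langle x-m,(I+\mathcal K)^{-1}(x-m)\rangle\big).
\end{equation}
In particular, $\mu_\nu$ is log-concave.

Let $h_k$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. Mehler's formula states that
\[
\sum_{k\ge0}\rho^kh_k(u)h_k(v)=(1-\rho^2)^{-1/2}\exp\frac{2\rho uv-\rho^2(u^2+v^2)}{2(1-\rho^2)}\qquad(|\rho|<1).
\]
For $x\in\R$ and $0<q<1$, set
\[
\phi^{q}_k(x)=(1-q^2)^{1/4}q^{k/2}\,h_k\big(x\sqrt{(1-q^2)/q}\big)\,e^{-(1-q)x^2/2},
\qquad
\phi^0_k(x)=\frac{x^k}{\sqrt{k!}}e^{-x^2/2}.
\]
Take $\rho=q$ and $\rho=qz$, or use the exponential series if $q=0$. For $0\le q<1$, $z\ge1$ and $qz<1$, this gives
\begin{equation}\label{eq:mehler}
\begin{aligned}
\sum_k\phi_k^q(x)\phi_k^q(y)&=e^{-(x-y)^2/2},\\
\sum_kz^k\phi_k^q(x)^2&=\Big(\frac{1-q^2}{1-q^2z^2}\Big)^{1/2}\exp\frac{(1-q)(z-1)x^2}{1+qz}.
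\end{aligned}
\end{equation}

\subsection{Spectral levels}

For $t>0$, let
\[
d(t)\coloneqq\#\{j:\lambda_j>t\},\qquad H(t)\coloneqq\tfrac12\sum_j\log_+(\lambda_j/t).
\]
The maximum in \eqref{eq:theta} is attained because $\lambda_j\to0$. Since $e^{2H(t)}=\max_{d\ge0}\lambda_1\cdots\lambda_d/t^d$, we have $H(\theta_K)=\log K$, and so $\theta_K\to0$. If $\lambda_j\asymp j^{-\alpha}$, then $d(t)\asymp H(t)\asymp t^{-1/\alpha}$ as $t\downarrow0$.

Define a second level $\tau_K>0$ by
\begin{equation}\label{eq:tau}
\prod_{j\le K}(1+\lambda_j/\tau_K)=1+K^2 .
\end{equation}
Expanding the product shows that $\lambda_1\cdots\lambda_d\le K^2\tau_K^d$ for $d\le K$. For $d>K$, we have $(\lambda_1\cdots\lambda_d)^{1/d}\le(\lambda_1\cdots\lambda_K)^{1/K}\le K^{2/K}\tau_K$. Therefore
\begin{equation}\label{eq:levels}
\theta_K\le3\tau_K.
\end{equation}

\subsection{Three classical inequalities}

\begin{itemize}[leftmargin=*]
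\item \emph{Warren's bound} \cite[Theorem~3]{Warren}. If $N\ge s$, then $N$ real polynomials of degree at most $k$ in $s$ variables take at most $(4ekN/s)^s$ sign patterns in $\{\pm1\}^N$.
\item \emph{Bonami's lemma} \cite[Section~9.1]{OD}. A polynomial $F$ of degree at most $r$ in independent uniform signs satisfies $\E F^4\le9^r(\E F^2)^2$.
\item \emph{Random matrices} \cite[Theorem~4.4.5]{Vershynin}. An $N\times D$ matrix with independent centered entries in $[-1,1]$ has operator norm at most $C(\sqrt N+\sqrt D)$ with probability at least $1/2$, where $C$ is absolute.
\end{itemize}

\section{Auxiliary estimates}\label{app:aux}

The first lemma constructs a subspace that is close to the features of all points in an ellipsoid.

\begin{lem}[Approximating subspaces]\label{lem:subspace}
Let $0<t<\lambda_1$, $d=d(t)$, $\beta>0$, $M\ge0$ and $L\in\R$. Suppose that either $\lambda_{d+1}=0$, or
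\begin{equation}\label{eq:tail}
\sum_{j>d}(j/d)^a\lambda_j\le Mdt\qquad\text{for some }a>1/\beta.
\end{equation}
Then there are a subspace $V\subset\Hk$ and numbers $b_j\ge0$ with $\sum_jb_j\le(1+2M)t$ such that
\[
\dim V\le\exp\big(H(t)+C_1d+\beta L\big),\qquad \dist(\Phi(x),V)\le e^{d-L/2}
\]
for every $x=\sum_j\sqrt{\lambda_j}\,u_je_j\in\X$ with $\sum_jb_ju_j^2\le1$. The constant $C_1>0$ depends only on $\beta$ in the first case, and only on $(a,\beta)$ in the second.
\end{lem}

The other two lemmas produce laws that are hard to approximate. Put $\eta\coloneqq e^{-128}$.

\begin{lem}[Separated atoms]\label{lem:separated}
Suppose that $x_0=0,x_1,\dots,x_{4K}\in\X$ satisfy
\begin{equation}\label{eq:separated}
\sum_{l\ne i}e^{-\|x_i-x_l\|^2/32}\le\eta\qquad(0\le i\le4K).
\end{equation}
For $0<\varepsilon\le1$, the law $P=(1-\varepsilon)\delta_0+\frac{\varepsilon}{4K}\sum_{i=1}^{4K}\delta_{x_i}$ has $\Err_K(P)\ge\varepsilon/(10\sqrt K)$.
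\end{lem}

\begin{lem}[Hard laws under a covariance bound]\label{lem:hard}
There is an absolute constant $b_0\ge3$ with the following property. Let $K\ge1$, $b\ge b_0\min\{1,\tau_K\}^{-1/2}$ and $0<\varepsilon\le(b_0b)^{-2}$. Then there is a law $P$, supported on the span of finitely many $e_j$, with
\[
\Cov(P)\preceq\Sigma,\qquad\Err_K(P)\ge\frac{\varepsilon}{10\sqrt K}.
\]
Its scores satisfy $|\xi_j|\le2b$ on an event of probability $\varepsilon$, and $|\xi_j|\le\varepsilon b$ off that event.
\end{lem}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:general}}\label{pf:general}

\begin{proof}
Fix a subspace $V$ of dimension $r\le K/8$, with orthogonal projector $\Pi$. First let $P=\sum_ip_i\delta_{x_i}$ be finitely supported. For $\delta>0$, put
\[
R_i=(I-\Pi)\Phi(x_i),\qquad\rho_i=\|R_i\|+\delta,\qquad\bar\rho=\sum_ip_i\rho_i,\qquad h=2\bar\rho/K.
\]
By splitting atoms into copies, we may assume $p_i\rho_i\le h$ for all $i$. Consider the compact polytope of vectors $w$ with $0\le w_i\rho_i\le h$ that satisfy the $r+2$ linear equations
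\[
\sum_iw_i=1,\qquad\sum_iw_i\rho_i=\bar\rho,\qquad\sum_iw_i\Pi\Phi(x_i)=\Pi\mu_P.
\]
It contains $(p_i)$. Among the minimizers on this polytope of
\[
\Psi(w)=\Big\|\sum_i(w_i-p_i)R_i\Big\|^2-2\sum_iw_i^2\rho_i^2,
\]
choose $w$ for which $J=\{i:0<w_i\rho_i<h\}$ has the fewest elements.

Suppose $|J|\ge2(r+2)$. Let $Y$ be the space of $y\in\R^J$ for which the direction $z_i=y_i/\rho_i$, extended by zero outside $J$, preserves the equations. Then $\dim Y\ge|J|/2$. The positive semidefinite form $y\mapsto\|\sum_{i\in J}y_iR_i/\rho_i\|^2$ has trace at most $|J|$, so it is at most $2$ at some unit vector of $Y$. In the corresponding direction, $s\mapsto\Psi(w+sz)$ is concave. One endpoint of the feasible segment is then a minimizer with a smaller set $J$, which is a contradiction.

Hence $|J|\le2r+3$. At most $\bar\rho/h=K/2$ indices have $w_i\rho_i=h$. So $Q=\sum_iw_i\delta_{x_i}$ has at most $K/2+K/4+3\le K$ atoms. Since $\Psi(w)\le\Psi(p)\le0$,
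\[
\MMD_\kappa^2(P,Q)=\Big\|\sum_i(w_i-p_i)R_i\Big\|^2\le2\sum_iw_i^2\rho_i^2\le2h\bar\rho=\frac{4\bar\rho^2}{K}.
\]
Letting $\delta\downarrow0$ gives $\Err_K(P)\le2K^{-1/2}\,\E\dist(\Phi(X),V)$.

For general $P$, apply this to its empirical measures. By the strong law of large numbers, they almost surely converge to $P$ in MMD, and the averages of $\dist(\Phi(\cdot),V)$ converge as well. The bound passes to the limit because $\Err_K$ is $1$-Lipschitz for MMD. Now take the infimum over $V$. Finally, $\Hk$ is separable, so $\Delta_r(P)\to0$ by dominated convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:moments}}\label{pf:moments}

\begin{proof}
\emph{Proof of (i).}
Apply Lemma~\ref{lem:hard} with $b=b_0\min\{1,\tau_K\}^{-1/2}$ and $\varepsilon=(b_0b)^{-p}$. Then
$\E|\xi_j|^p\le\varepsilon(2b)^p+(\varepsilon b)^p\le\varepsilon(3b)^p\le1$, so
\begin{equation}\label{eq:lower-tau}
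\Err_K(\mathcal M_p(\Sigma))\ge\frac{\min\{1,\tau_K\}^{p/2}}{10\,b_0^{2p}\sqrt K}.
\end{equation}
The claim follows from \eqref{eq:levels}.

\medskip
\emph{Proof of (ii).}
Let $X\sim P\in\mathcal M_p(\Sigma)$. Translations act unitarily on $\Hk$, so we may assume $\E X=0$. The covariance bound then gives $X=\sum_j\sqrt{\lambda_j}\,\xi_je_j$ almost surely.

\textbf{Step 1 (parameters).}
If the rank is finite, let $d_0$ be the rank, $\beta=1/(16p)$ and $M=0$. Otherwise, let $a=1/(2B)$, $\beta=4B$ and $d_0=\lceil16p\beta\rceil$. In this case the tails $T_m=\sum_{j\ge m}\lambda_j$ satisfy $T_{m+1}\le(1-1/(Bm))T_m$ by \eqref{eq:regular}, and hence $T_{2^km}\le2^{-k/B}T_m$. For $d=d(t)\ge1$ we also have $T_{d+1}\le2Bdt$. Summing over dyadic blocks gives
\[
\sum_{j>d}(j/d)^a\lambda_j\le\sum_{k\ge0}2^{a(k+2)}\,T_{2^k(d+1)}\le Mdt,
\]
with $M$ depending only on $B$. In both cases, for every $t<\lambda_{d_0}$, Lemma~\ref{lem:subspace} applies and $d(t)\ge16p\beta$.

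\textbf{Step 2 (one subspace for each scale).}
Let $t_\ell=e^\ell\theta_K$ and $\ell_0=\lceil8(C_1+2\beta)\rceil+16$. Let $\ell_1$ be the largest integer with $t_{\ell_1}<\lambda_{d_0}$. For large $K$, $\ell_1>\ell_0$. For $\ell_0\le\ell\le\ell_1$, apply Lemma~\ref{lem:subspace} with $t=t_\ell$, $d=d(t_\ell)$ and $L=2d+2p\ell$. Call the resulting subspace $V_\ell$ and the coefficients $b_{\ell,j}$.

Since $H(\theta_K)-H(t_\ell)\ge d\ell/2$,
\[
\dim V_\ell\le K\exp\big(-d\ell/2+(C_1+2\beta)d+2p\beta\ell\big)\le Ke^{-d\ell/4}\le Ke^{-\ell/4}.
\]
Here each of the two positive terms in the exponent is at most $d\ell/8$. Thus $V=\sum_\ell V_\ell$ has dimension at most $K\sum_{\ell\ge16}e^{-\ell/4}\le K/8$.

\textbf{Step 3 (mean distance).}
Let $\Omega_\ell=\{\sum_jb_{\ell,j}\xi_j^2>1\}$. Minkowski's inequality in $L^{p/2}$ and Markov's inequality give
\[
\PP(\Omega_\ell)\le\big((1+2M)e^\ell\theta_K\big)^{p/2}.
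\]
Off $\Omega_\ell$ we have $\dist(\Phi(X),V)\le e^{-p\ell}$, and the distance is always at most one. By considering the first $\ell$, if any, for which $\Omega_\ell$ occurs, we obtain
\[
\E\dist(\Phi(X),V)\le\PP(\Omega_{\ell_0})+\sum_{\ell=\ell_0}^{\ell_1-1}e^{-p\ell}\,\PP(\Omega_{\ell+1})+e^{-p\ell_1}
\le C\theta_K^{p/2}+\Big(\frac{e\theta_K}{\lambda_{d_0}}\Big)^p.
\]
The constant $C$ depends only on $p$, $M$ and $\ell_0$. For large $K$ the last term is at most $\theta_K^{p/2}$. Proposition~\ref{prop:general} completes the proof of (ii).

\medskip
\emph{Proof of (iii).}
Condition \eqref{eq:regular} is automatic in finite rank, so assume all $\lambda_j>0$. By \eqref{eq:lower-tau} and $\theta_K\to0$, there is $R\ge1$ with $\tau_K\le R\theta_K$ for large $K$. For large $m$, take $K=\lceil e^{H(\lambda_m)+m}\rceil\ge e^m$. Then $H(\theta_K)>H(\lambda_m)$, so $\theta_K<\lambda_m$, and \eqref{eq:tau} gives
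\[
\sum_{j\le K}\log\Big(1+\frac{\lambda_j}{R\lambda_m}\Big)\le\log(1+K^2)\le2H(\lambda_m)+2m+\log5.
\]
The terms with $j<m$ sum to at least $2H(\lambda_m)-m\log R$. Each remaining term is at least $\lambda_j/(2R\lambda_m)$. With $B_0=2R(4+\log R)$, it follows that
\begin{equation}\label{eq:window}
\sum_{m\le j\le e^m}\lambda_j\le B_0\,m\lambda_m\qquad\text{for all large }m.
\end{equation}
For large $m$ we also have $\sum_{m<j\le e^m}1/j>2B_0$. So \eqref{eq:window} forces an index $m'\in(m,e^m]$ with $m'\lambda_{m'}\le m\lambda_m/2$, and it also gives $\sum_{m\le j<m'}\lambda_j\le B_0m\lambda_m$. Repeating the argument from $m'$ and summing the geometric series yields $\sum_{j\ge m}\lambda_j\le2B_0m\lambda_m$. A larger constant covers the finitely many remaining $m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tails}}\label{pf:tails}

\begin{proof}
\textbf{Step 1 (upper bounds).}
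Let $X\sim P\in\mathcal T_\gamma(\Sigma)$, centered as before. Fix $0<a<\alpha-1$ and $\beta>1/a$. Constants below may depend on $a,\beta,\gamma$ and the spectrum, but not on $P$, $K$ or $t$. Condition \eqref{eq:tail} holds for all $t<\lambda_1$, since
\[
\sum_{j>d}(j/d)^a\lambda_j\le Cd^{1-\alpha}\le Md\lambda_{d+1}\le Mdt.
\]
Apply Lemma~\ref{lem:subspace} with $L$ defined by $H(t)+C_1d+\beta L=\log(K/8)$, and put $W=\sum_jb_j\xi_j^2$.

The inequality $u^s\le(s/e)^se^u$, with $u=|\xi_j|^\gamma$ and $s=2r/\gamma$, gives $\|\xi_j^2\|_{L^r}\le Cr^{2/\gamma}$ for $r\ge1$. Hence $\|W\|_{L^r}\le C'tr^{2/\gamma}$. For small $t$, Markov's inequality with $r=(eC't)^{-\gamma/2}$ gives $\PP(W>1)\le e^{-r}$. Since $d(t)+H(t)\le Ct^{-1/\alpha}$, Proposition~\ref{prop:general} yields
\begin{equation}\label{eq:master}
\sqrt K\,\Err_K(P)\le2\Delta_{K/8}(P)\le CK^{-1/(2\beta)}\exp(Ct^{-1/\alpha})+2\exp(-ct^{-\gamma/2}).
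\end{equation}

If $\gamma\le2/\alpha$, take $t^{-1/\alpha}$ to be a small multiple of $\log K$. The first term of \eqref{eq:master} is then at most $CK^{-1/(4\beta)}$, and the upper bound in (i) follows.

If $\gamma>2/\alpha$, choose $t$ with $ct^{-\gamma/2}=\alpha\log K$. Then $t^{-1/\alpha}=o(\log K)$, so \eqref{eq:master} is at most $K^{-1/(2\beta)+o(1)}$. As $1/\beta$ can be arbitrarily close to $\alpha-1$, this proves the upper bound in (ii).

\medskip
\textbf{Step 2 (lower bound in (i)).}
By \eqref{eq:levels}, $\tau_K\ge c(\log K)^{-\alpha}$. For large $K$, Lemma~\ref{lem:hard} therefore applies with $b=C(\log K)^{\alpha/2}$ and $\varepsilon=\exp(-(2b)^\gamma)$. Since $\varepsilon b\to0$, the resulting law satisfies
\[
\E\exp(|\xi_j|^\gamma)\le1+\exp((\varepsilon b)^\gamma)\le e
\]
for large $K$. Its error is at least $\varepsilon/(10\sqrt K)$, as required.

\medskip
\textbf{Step 3 (a family of laws with bounded scores).}
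Fix an integer $r\ge3$. Split $\{1,\dots,rD\}$ into $r$ blocks of size $D$, to be chosen below. Let $\mathcal S$ be the family of the $N=D^r$ sets that contain exactly one index from each block, and write $\chi_S(u)=\prod_{j\in S}u_j$. For $\omega\in\{\pm1\}^{\mathcal S}$, define on $\{\pm1\}^{rD}$
\[
F_\omega=N^{-1/2}\sum_{S\in\mathcal S}\omega_S\chi_S,\qquad g_\omega=\max\{-T,\min\{F_\omega,T\}\},\qquad T=4\cdot3^r.
\]
Take expectations under the uniform law on the cube, and let $\widehat g_\omega(S)=\E[g_\omega\chi_S]$. Bessel's inequality and Bonami's lemma give
\begin{equation}\label{eq:clip}
\sum_{S\in\mathcal S}\big(\widehat g_\omega(S)-N^{-1/2}\omega_S\big)^2\le\E(g_\omega-F_\omega)^2\le T^{-2}\,\E F_\omega^4\le\frac1{16}.
\end{equation}

Negating the coordinates of any one block changes the sign of $g_\omega$. Since $r\ge3$, the function $g_\omega$ is thus orthogonal to every monomial of degree at most two. So $1+g_\omega/T$ is a probability density on the cube, and a vector $U$ with this density is centered and has identity covariance. Let $P_\omega$ be the law of $\sqrt\lambda\sum_{j\le rD}U_je_j$, where $\lambda=\lambda_{rD}$. Then $\Cov(P_\omega)\preceq\Sigma$ and $|\xi_j|\le1$, so $P_\omega\in\mathcal T_\gamma(\Sigma)$.

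The functions $\psi_S(y)=e^{-\|y\|^2/2}\chi_S(y)$ are orthonormal in $\Hk$ by \eqref{eq:onb}, and
\begin{equation}\label{eq:coeff}
\int\psi_S\diff P_\omega=h\,\widehat g_\omega(S),\qquad h\coloneqq T^{-1}e^{-rD\lambda/2}\lambda^{r/2}\ge c_rD^{-\alpha r/2}.
\end{equation}
The inequality uses $rD\lambda\le\tr\Sigma$.

\medskip
\textbf{Step 4 (lower bound in (ii)).}
For a Gaussian law $\nu$, the measure $e^{-\|y\|^2/2}\diff\nu(y)$ has Laplace transform $e^{\|x\|^2/2}\mu_\nu(x)$. By \eqref{eq:embedding}, this is the exponential of a polynomial of degree at most two. Its marginal on the first $rD$ coordinates is therefore a multiple of a Gaussian law. The expectation of $\chi_S$ under a Gaussian law is a polynomial of degree at most $r$ in the entries of its mean and covariance.

It follows that there are fixed nonzero polynomials $q_S$ of degree at most $r+1$, in $s\le3K(rD)^2$ variables, with the following property. For every linear combination $Q$ of $K$ Gaussian laws, there is $v\in\R^s$ with $\int\psi_S\diff Q=q_S(v)$ for all $S\in\mathcal S$.

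Choose $D=\lceil C_rK^{1/(r-2)}\rceil$. For $C_r$ large enough, $N/s\ge D^{r-2}/(3r^2K)$ is so large that $N\ge s$ and $(4e(r+1)N/s)^s<e^{N/8}$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ sign vectors. Warren's bound thus provides an $\omega$ that differs in more than $N/4$ places from every strict sign pattern of $(q_S)$. For this $\omega$,
\[
\sum_{S\in\mathcal S}\big(hN^{-1/2}\omega_S-q_S(v)\big)^2\ge\frac{h^2}{4}
\]
whenever no $q_S(v)$ vanishes. Such $v$ are dense, so the inequality holds for all $v$. Combining it with \eqref{eq:clip}, \eqref{eq:coeff} and Bessel's inequality in $\Hk$, we find
\[
\|\mu_{P_\omega}-\mu_Q\|\ge\frac h2-\frac h4\ge c_r'\,K^{-\frac\alpha2\cdot\frac r{r-2}}
\]
for every $Q$. Since $r$ is arbitrary, the lower bound follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:subspace}}

\begin{proof}
Indices $j$ range over those with $\lambda_j>0$. Put
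\[
\delta_j=\sqrt{t/\lambda_j},\quad q_j=1-\delta_j,\quad z_j=1+\delta_j/2\quad(j\le d),
\qquad q_j=0,\quad z_j=2(j/d)^a\quad(j>d).
\]
For $x$ in the closed span $\X_0$ of the $e_j$ and a finitely supported multi-index $\mathbf k$, let $\phi_{\mathbf k}(x)=\prod_j\phi^{q_j}_{k_j}(x_j)$ and $z^{\mathbf k}=\prod_jz_j^{k_j}$. The first product converges, since all but finitely many factors equal $e^{-x_j^2/2}$.

By \eqref{eq:mehler}, $\sum_{\mathbf k}\phi_{\mathbf k}(x)\phi_{\mathbf k}(y)=\kappa(x,y)$ on $\X_0$. Hence $\Phi(x)\mapsto(\phi_{\mathbf k}(x))_{\mathbf k}$ extends to a linear isometry from the closed span of $\Phi(\X_0)$ into $\ell^2$. Let $V$ be the image, under its adjoint, of the coordinate subspace indexed by $\{\mathbf k:z^{\mathbf k}\le e^L\}$.

\textbf{Step 1 (dimension).}
We have
\[
\dim V\le\sum_{\mathbf k}(e^L/z^{\mathbf k})^\beta=e^{\beta L}\prod_j(1-z_j^{-\beta})^{-1}.
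\]
For $j\le d$, the bound $\log z_j\ge\delta_j/3$ gives
\[
(1-z_j^{-\beta})^{-1}\le1+\frac1{\beta\log z_j}\le\frac{1+3/\beta}{\delta_j},
\]
and $\prod_{j\le d}\delta_j^{-1}=e^{H(t)}$. If there are indices $j>d$, then
\[
\sum_{j>d}-\log(1-z_j^{-\beta})\le\frac1{2^\beta-1}\sum_{j>d}(j/d)^{-a\beta}\le\frac{d}{(2^\beta-1)(a\beta-1)}.
\]
This proves the dimension bound.

\textbf{Step 2 (distance).}
For $j\le d$ we have $q_jz_j\le1-\delta_j/2$, so
$(1-q_j^2)/(1-q_j^2z_j^2)\le(1-q_j)/(1-q_jz_j)\le2$. Also $(1-q_j)(z_j-1)\lambda_j=t/2$. For $x_j=\sqrt{\lambda_j}u_j$, the second identity in \eqref{eq:mehler} gives
\[
\dist(\Phi(x),V)^2\le e^{-L}\sum_{\mathbf k}z^{\mathbf k}\phi_{\mathbf k}(x)^2
\le e^{-L}\,2^{d/2}\exp\Big(\frac t2\sum_{j\le d}u_j^2+\sum_{j>d}z_j\lambda_ju_j^2\Big).
\]
Set $b_j=t/(2d)$ for $j\le d$ and $b_j=z_j\lambda_j/d$ for $j>d$. Then $\sum_jb_j\le(1+2M)t$. If $\sum_jb_ju_j^2\le1$, the right-hand side is at most $e^{2d-L}$.
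\end{proof}

\subsection{Proof of Lemma \ref{lem:separated}}

\begin{proof}
By \eqref{eq:separated}, the points are at mutual distance at least $64$.

\textbf{Step 1 (a Gaussian accounts for at most one atom).}
Let $\nu$ be Gaussian, and let $i(\nu)$ maximize $\mu_\nu(x_i)$ over $0\le i\le4K$. For $i\ne i(\nu)$, let $u_i$ be the unit vector pointing from $x_i$ to $x_{i(\nu)}$. Log-concavity gives $\mu_\nu(x_i+su_i)\ge\mu_\nu(x_i)$ for $0\le s\le16$.

Given $y\in\X$, let $x_l$ be a nearest atom. For $i\ne l$ we have $\|y-x_i\|\ge\|x_i-x_l\|/2$, and hence $\|y-x_i-su_i\|\ge\|x_i-x_l\|/4$. The integral of $\kappa(\cdot,y)$ along any line is at most $\sqrt{2\pi}$. Using this for $i=l$ and \eqref{eq:separated} for the other terms,
\[
\sum_{i\ne i(\nu)}\int_0^{16}\kappa(x_i+su_i,y)\diff s\le\sqrt{2\pi}+16\eta.
\]
Integrating in $y$ against $\nu$ yields
\begin{equation}\label{eq:one-atom}
\sum_{i\ne i(\nu)}\mu_\nu(x_i)\le\frac{\sqrt{2\pi}}{16}+\eta\le\frac15.
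\end{equation}

\textbf{Step 2 (a test function).}
Let $Q=\sum_{k=1}^K\pi_k\nu_k$ be a Gaussian mixture. Choose $J\subset\{1,\dots,4K\}$ with $|J|=3K$ that contains no $i(\nu_k)$. Let $F=\sum_{i\in J}\Phi(x_i)$ and
\[
f(y)=\sum_{i\in J}e^{-(\|x_i\|^2+\|y\|^2)/2}\big(e^{\langle x_i,y\rangle}-1-\langle x_i,y\rangle\big)\ge0.
\]
In the basis \eqref{eq:onb}, $f$ is $F$ with the terms of degrees zero and one deleted. Thus $f\perp\Phi(0)$ and $\|f\|^2\le\|F\|^2\le3K(1+\eta)$. The function $g=f+\frac12\Phi(0)$ therefore has $\|g\|\le2\sqrt K$.

By \eqref{eq:separated} at $x_0$, we have pointwise
\[
|f-F|\le\sum_{i\in J}(1+\|x_i\|)e^{-\|x_i\|^2/2}\le2\eta.
\]
The nearest-atom argument gives $F\le1+\eta$, so $f\le2$. If $\|y\|\le16$, then $|\langle x_i,y\rangle|\le\|x_i\|^2/4$, and Taylor's formula gives
\[
f(y)\le\tfrac12\|y\|^2\sum_{i\in J}\|x_i\|^2e^{-\|x_i\|^2/4}\le\eta\|y\|^2.
\]
Together, these bounds show that $f(y)\le\|y\|^2/32$ on all of $\X$.

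\textbf{Step 3 (comparison of integrals).}
We claim that $\int g\diff\nu\le1/2$ for each component $\nu=\mathcal N(m,\mathcal K)$ of $Q$. If $\mu_\nu(0)\le1/2$, then \eqref{eq:one-atom} gives $\int g\diff\nu\le\frac15+2\eta+\frac14<\frac12$.

If $\mu_\nu(0)>1/2$, then \eqref{eq:embedding} gives $\det_F(I+\mathcal K)\le4$, so $\|\mathcal K\|\le3$. Using \eqref{eq:embedding} again, with $\log(1+s)\ge s/4$ on $[0,3]$, we get
\[
\int\|y\|^2\diff\nu=\tr\mathcal K+\|m\|^2\le-8\log\mu_\nu(0)\le16\,(1-\mu_\nu(0)).
\]
Hence $\int f\diff\nu\le\frac12(1-\mu_\nu(0))$, which proves the claim.

Consequently $\int g\diff Q\le1/2$, whereas
\[
\int g\diff P\ge\frac{1-\varepsilon}2+\frac{3\varepsilon}4(1-2\eta)\ge\frac12+\frac\varepsilon5.
\]
Dividing the difference by $\|g\|\le2\sqrt K$ gives $\MMD_\kappa(P,Q)\ge\varepsilon/(10\sqrt K)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hard}}

\begin{proof}
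We use random coding with expurgation. Let $D$ be the number of $j\le K$ with $\lambda_j>0$, and let $Z$ be an $8K\times D$ matrix with independent entries uniform on $[-1,1]$. Put $x_0=0$ and $x_i=b\sum_{j\le D}\sqrt{\lambda_j}Z_{ij}e_j$ for $1\le i\le8K$.

For $\zeta$ uniform on $[-1,1]$, $a\ge0$ and $u\in\R$,
\[
\E e^{-a(\zeta-u)^2}\le\int_0^1e^{-as^2}\diff s\le\int_0^1\big(1+\tfrac23as^2\big)^{-3/2}\diff s=\big(1+\tfrac23a\big)^{-1/2}.
\]
For $s\ge1$, expanding the product in \eqref{eq:tau} shows that $\prod_{j\le K}(1+s\lambda_j/\tau_K)\ge sK^2$. Take $b_0\ge7$ and $s=b_0^2/48$. Since $b^2\ge b_0^2/\tau_K$, for $i\ne l$ we obtain
\[
\E e^{-\|x_i-x_l\|^2/32}\le\prod_{j\le K}(1+b^2\lambda_j/48)^{-1/2}\le\frac7{b_0K}.
\]

Call $i\in\{0,\dots,8K\}$ bad if $\sum_{l\ne i}e^{-\|x_i-x_l\|^2/32}>\eta$. Each index is bad with probability at most $56/(\eta b_0)$, which is at most $1/10$ for large $b_0$. By Markov's inequality, more than $4K$ of the indices $1,\dots,8K$ are bad with probability at most $1/5$. Moreover, $\|Z\|\le C\sqrt K$ with probability at least $1/2$, for an absolute $C$. So there is a realization with this norm bound in which $0$ and at least $4K$ other indices are not bad. Keep $0$ and $4K$ of these indices. They satisfy \eqref{eq:separated}.

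Let $P$ be the corresponding law from Lemma~\ref{lem:separated}, which has the stated error. For $X\sim P$ and $v\in\X$,
\[
\Var\langle X,v\rangle\le\frac\varepsilon{4K}\sum_i\langle x_i,v\rangle^2\le\frac{\varepsilon b^2\|Z\|^2}{4K}\langle v,\Sigma v\rangle\le\frac{C^2}{4b_0^2}\langle v,\Sigma v\rangle.
\]
Thus $\Cov(P)\preceq\Sigma$ once $b_0\ge C$. Finally, $\lambda_j^{-1/2}\langle X,e_j\rangle$ is bounded by $b$ in absolute value and vanishes off the event $\{X\ne0\}$, which has probability $\varepsilon$. Its mean is at most $\varepsilon b$ in absolute value. Subtracting the mean gives the bounds on the scores.
\end{proof}

\end{document}
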